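\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\mult}{mult}

\begin{document}

\title{\bf A Square-Root Depth Threshold for Mean-Pooled Linear Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-order linear graph neural networks such as MaGNet propagate features with the normalized adjacency matrix, average over the nodes, and only then apply a classifier. It has been unclear how much of a graph survives this averaging and how many orders are needed. We answer both questions for almost all graphs on $N$ nodes. With one constant input channel, no activation function and no trained parameter, the first $O(\sqrt{N\log N})$ pooled outputs determine the graph up to isomorphism. They do so among all graphs on $N$ nodes, and the same depth also determines arbitrary rational node features. Conversely, at depth $o(\sqrt N/\log^{3/2}N)$ almost every graph shares its embedding with $2^{(1-o(1))N^2/2}$ non-isomorphic graphs, even with degree-based features and degree-weighted pooling of unlimited width. The network therefore catches up with the Weisfeiler--Lehman test at depth $N^{1/2+o(1)}$. Symmetric normalization is responsible: sum and mean aggregation with boundedly many small integer features need depth at least of order $N/\log N$. The threshold persists with polynomially many bits of precision after an exponentially small change of the normalization exponent.
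\end{abstract}

\section{Introduction}

Many scientific prediction problems ask for a label of an entire graph. Graph neural networks (GNNs) address them by passing messages along edges and pooling the node representations into one vector. Repeated message passing makes these representations nearly proportional, an effect known as over-smoothing \citep{li}. Two common responses are to remove the activation functions between layers \citep{wu} and to combine the representations of several orders \citep{mixhop}. The MaGNet estimation model of \citet{zhou} does both. It averages $\cL^kX$ over the nodes for each order $k$, where $\cL=D^{-1/2}AD^{-1/2}$, and passes a weighted sum of the averages to a classifier. The design rests on the premises that high-order information matters and that node-wise nonlinearity is dispensable. Its authors leave open how its expressivity compares with the Weisfeiler--Lehman (WL) test.

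The WL test bounds the expressivity of message passing \citep{xu,morris}, and three rounds of it identify almost every graph \citep{bes}. Several simpler methods also succeed on almost all graphs, but they retain node-level information. \citet{chen} apply a nonlinear map at every node and tune the propagation operator to the graph size. \citet{vz} obtain a canonical labeling from three walk counts per node. The full $N\times N$ table of walk counts identifies almost every graph \citep{ls,ot}. None of these results applies when the nodes are averaged before any nonlinear operation.

The closest result that we know for a fully pooled statistic is the recent theorem of \citet{xiang} that almost all graphs are determined by their generalized spectrum. Together with \citet{ot}, it shows that the total walk counts $\one^\top A^k\one$, $k<2N$, identify almost every graph. It concerns the unnormalized operator, and the depth it provides is linear in $N$. The normalized operator appears less promising. On a regular graph $\one^\top\cL=\one^\top$, so all pooled orders equal the mean of the input features and carry no information about the edges. A random graph is nearly regular.

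We show that the small irregularity of a random graph is enough, and that normalization reduces the required depth from about $N$ to about $\sqrt N$. Our contributions are as follows. First, $O(\sqrt{N\log N})$ mean-pooled scalars identify almost every graph, and the same depth preserves all rational node features. Second, this depth is optimal up to a factor $\log^2N$, even against degree-based features and readouts of arbitrary width. Below the threshold, only a vanishing fraction of the information in the graph survives. Third, sum and mean aggregation cannot achieve a comparable depth at bounded width. Furthermore, we give a finite-precision version of the identification theorem.

\section{Preliminaries}

\subsection{Graph Structure}

All graphs are simple and have node set $V=\{1,\dots,N\}$. We write $A$ for the adjacency matrix, $d_v$ for its row sums, and $D=\operatorname{diag}(d_v)$. Let
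\[
\cL=D^{-1/2}AD^{-1/2},\qquad P=D^{-1}A,
\]
with zero rows and columns at isolated nodes. Every statement and proof also holds with self-loops as in \citet{kipf}, that is, with $A+I$ in place of $A$ and its row sums as the degrees.

The vector $e_v$ is the indicator of node $v$, and $\one_a$ is the indicator of the nodes of degree $a$. We write $B[S,U]$ for the submatrix of $B$ with rows $S$ and columns $U$, and $B[U]=B[U,U]$. A property holds for \emph{almost all} graphs, or \emph{with high probability}, if a uniformly random graph on $V$ has it with probability tending to one. Throughout, $N$ is sufficiently large and unspecified constants are absolute.

\subsection{Message Passing and the Weisfeiler--Lehman Test}

The WL test starts from a constant coloring. In each round it recolors every node by its current color together with the multiset of its neighbors' colors. Its output is the multiset of final colors. We compare it with other invariants through the following standard notion.

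\begin{definition}
An isomorphism invariant $\Phi$ \emph{identifies} $G$ if every graph $G'$ on $N$ nodes with $\Phi(G')=\Phi(G)$ is isomorphic to $G$.
\end{definition}

The competitor $G'$ is arbitrary, so identification is much stronger than separating two independent random graphs.

\section{Embedding Model}

For node features $X\in\RR^{N\times T}$, the pooled embedding of order $k$ and the fused embedding are
\begin{equation}\label{model}
\bar H^{(k)}=\frac1N\one^\top\cL^kX,\qquad
\widetilde H=\sum_{k=0}^K\alpha^{(k)}\bar H^{(k)}.
\end{equation}
This is the embedding of \citet{zhou} with identity weight matrix. We include order zero, as in their definition of a $K$-order representer. Put
\[
\Phi_K(G,X)=(\bar H^{(0)},\dots,\bar H^{(K)}),\qquad \Phi_K(G)=\Phi_K(G,\one).
\]
For $X=\one$ the order-zero term is constant, so $\Phi_K(G)$ consists of $K$ real numbers.

Our lower bound applies to a richer statistic.

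\begin{definition}
The \emph{degree-resolved embedding} $\Psi_K(G)$ is the array
\[
M_k(a,b)=\one_a^\top P^k\one_b,\qquad 0\le a,b\le N,\quad 0\le k\le K.
\]
\end{definition}

If all degrees are positive, then $\cL=D^{1/2}PD^{-1/2}$, and hence
\begin{equation}\label{split}
\one_a^\top\cL^k\one_b=\sqrt{a/b}\,M_k(a,b),\qquad
\one^\top\cL^k\one=\sum_{a,b\ge1}\sqrt{a/b}\,M_k(a,b).
\end{equation}
Thus $\Psi_K$ determines $\Phi_K(G)$. It also determines every variant of \eqref{model} whose features and pooling weights are functions of the degree, including one-hot degree features and any number of degree-based attention heads.

\section{Theory}

We first show that depth slightly above $\sqrt N$ loses no information. We then give the converse, compare the standard aggregation rules, and consider finite precision. All proofs are in the Appendix.

\begin{thm}\label{upper}
There are integers $K_N=O(\sqrt{N\log N})$ such that almost every graph $G$ has the following properties for all $K\ge K_N$.
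\begin{enumerate}
\item[(a)] The invariant $\Phi_K$ identifies $G$.
\item[(b)] For every $T$, the map $X\mapsto\Phi_K(G,X)$ is injective on $\QQ^{N\times T}$.
\end{enumerate}
For Lebesgue-almost every vector of fusion weights, both statements also hold for $\widetilde H$.
\end{thm}

Theorem \ref{upper} shows that global averages can determine all local information. Suppose that $X$ and $X'$ are rational and both have first column $\one$. For almost every $G$ and every $G'$, equality of the embeddings of $(G,X)$ and $(G',X')$ forces an isomorphism carrying $X$ to $X'$. A restriction such as rationality is necessary in (b), since a linear map $\RR^N\to\RR^{K+1}$ has a kernel when $K+1<N$.

The mechanism is visible in \eqref{split}. Square roots of distinct squarefree integers are linearly independent over $\QQ$ \citep{bes40}, so a single average records many of the numbers $M_k(a,b)$ separately. We find on the order of $\sqrt{N/\log N}$ nodes that are alone in their degree class and can be addressed in this way. Signals started at these nodes span $\RR^N$ after $O(\sqrt{N\log N})$ steps. Two typical graphs with the same embedding are therefore related by a rational change of basis. The main work is to show that no prime divides a denominator of this change of basis, including the small primes that divide a positive fraction of all degrees.

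Several ideas here have precedents. Studying the denominators of a rational orthogonal matrix is the method of \citet{wx}, developed probabilistically by \citet{vw} and \citet{xiang}. Refining spectral data by the degree partition was proposed by \citet{wz}. Reducing to a short list of primes before exposing the remaining randomness is familiar from random integral matrices \citep{nw}. We also use the realization argument of \citet{hk} and a modular form of the rank test of \citet{hautus}. Linear independence over $\QQ$ is used to design injective nonlinear GNNs, for example by \citet{kl}; here the standard normalization supplies it. The proof does not use the theorem of \citet{xiang}.

\begin{thm}\label{lower}
There is a constant $C$ such that, for any $K=K(N)\ge1$, almost every graph shares its value of $\Psi_K$ and of $\Phi_K$ with at least
\[
2^{\binom N2-CK(N\log N)^{3/2}}
\]
pairwise non-isomorphic graphs. In particular, for some constant $c>0$, almost no graph is identified when $K\le c\sqrt N/\log^{3/2}N$.
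\end{thm}

Theorems \ref{upper} and \ref{lower} place the threshold at $N^{1/2+o(1)}$. Almost every graph has diameter two, so this need for depth has nothing to do with the receptive field. The lower bound does not follow from counting digits. The array $\Psi_K$ has about $K^2N^{3/2}$ digits, up to logarithms, which gives only the exponent $1/4$. We show that the fractional parts of successive orders are strongly dependent, and this removes a factor of $K$.

\begin{corollary}\label{class}
If $K\ge K_N$, every isomorphism-invariant labeling $s(G)\in\{-1,1\}$ agrees on almost all graphs with a function of $\Phi_K(G)$. If $K=o(\sqrt N/\log^{3/2}N)$, then for a $1-o(1)$ fraction of such labelings, every function of $\Psi_K(G)$ has accuracy $1/2+o(1)$ on a uniformly random graph.
\end{corollary}

Next, we show that the choice of normalization matters.

\begin{thm}\label{other}
In \eqref{model}, replace $\cL$ by $A$, $D^{-1}A$ or $AD^{-1}$. Let $X=X(G)$ be any permutation-equivariant choice of $T$ integer features of absolute value at most $N$. If $K\ge1$ and $KT=o(N/\log N)$, the resulting embedding identifies almost no graph.
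\end{thm}

The matrices $\cL$ and $D^{-1}A$ are similar, so they have the same eigenvalues and the same rate of over-smoothing. Theorem \ref{other} shows that at bounded width their identification depths nevertheless differ almost quadratically.

Theorem \ref{upper} uses exact arithmetic. To see that the square-root depth does not depend on infinite precision, put $\cL_\theta=D^{\theta-1}AD^{-\theta}$, so that $\cL_{1/2}=\cL$. Let $\Phi^\theta_K(G)$ be the corresponding embedding with $X=\one$.

\begin{thm}\label{prec}
There are a constant $C$ and sets $\Theta_N\subset[0,1]$ of measure at least $1-2^{-N^2}$ such that, uniformly in $\theta\in\Theta_N$, almost every graph $G$ satisfies
\[
\|\Phi^\theta_{K_N}(G)-\Phi^\theta_{K_N}(G')\|_\infty\ge2^{-CN^3\log N}
\quad\text{for all }G'\not\cong G.
\]
\end{thm}

Some $\theta\in\Theta_N$ lies within $2^{-N^2}$ of $1/2$. Theorem \ref{lower} applies to every $\theta$, because $\Psi_K$ determines $\Phi_K^\theta$ when the degrees are positive.

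\section{Discussion}

We have determined, up to logarithmic factors, the depth at which a mean-pooled linear GNN matches the WL test on almost all graphs. The results support the premise of \citet{zhou} that high orders carry information absent from low orders. They also quantify the price of removing node-wise nonlinearity, since three rounds of the WL test must be replaced by about $\sqrt N$ linear steps.

These are asymptotic statements about representation under the uniform distribution on graphs. They do not give an efficient decoder, and they do not assert that boosting selects fusion weights for which Theorem \ref{upper} holds. High precision is unavoidable, since $K$ numbers of $b$ bits can identify almost all graphs only if $Kb\ge(1-o(1))N^2/2$. It remains open whether polynomial precision suffices at exactly $\theta=1/2$. Other directions are to close the $\log^2N$ gap and to find the threshold for sparse graphs, which have far fewer distinct degrees.

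\appendix
\section*{Appendix}

Put $r=\sqrt{N/\log N}$. Let $\cI$ be the set of integers within $\sqrt{N\log N}$ of $N/2$, and let $h=|\cI|$, so that $\sqrt N<h\le3\sqrt{N\log N}$. By Hoeffding's inequality and a union bound, all degrees lie in $\cI$ with high probability. A node is \emph{solitary} if no other node has its degree.

\section{Solitary Nodes}

Let $\mu_d=N\,\PP(d_1=d)$. Within $O(\sqrt{N\log N})$ of the mean, changing the argument or the number of trials of a binomial probability by one multiplies it by $1+O(1/r)$. Hence, uniformly for $d\in\cI$ and $0\le i\le j\le2\log^2N$,
\begin{equation}\label{local}
\mu_{d+1}/\mu_d=1+O(1/r),\qquad
\PP\{\mathrm{Bin}(N-j,1/2)=d-i\}=(1+o(1))\mu_d/N.
\end{equation}

\begin{lemma}\label{primes}
There are a constant $c_0>0$ and a deterministic set $\cD\subset\cI$ of size $6\lceil r/3\rceil$ with the following properties. Every $d\in\cD$ satisfies $c_0\le\mu_d\le1/20$, and it has a prime factor $p_d>\sqrt N$ that divides no other element of $\cI$.
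\end{lemma}

\begin{proof}
Let $d_*$ be the least integer above $N/2$ with $\mu_{d_*}\le1/20$. Near $N/2$ the values $\mu_d$ are of order $\sqrt N$, and Hoeffding's inequality gives $d_*\le N/2+0.8\sqrt{N\log N}$. Let $J\subset\cI$ consist of the $y=\lceil20r\rceil$ consecutive integers starting at $d_*$. By \eqref{local} and monotonicity, $c_0\le\mu_d\le1/20$ on $J$.

We now follow the argument of \citet{erdos}. For $x=\max J$ we have $\binom xy\ge(x/y)^y\ge N^{y/2}$. Every prime power dividing $\binom xy$ is at most $x\le N$, so $\binom xy$ has at least $10r$ distinct prime factors. By the prime number theorem there are at most $7r$ primes up to $h$. Thus at least $3r$ primes larger than $h$ divide elements of $J$. Each divides only one element of $\cI$, and no two divide the same element because $h^2>N$.
\end{proof}

Fix a partition of $\cD$ into six blocks of equal size.

\begin{lemma}\label{solitary}
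Let $Y$ be the set of solitary nodes whose degrees lie in a given block. With high probability $|Y|\ge c_0r/4$ and the following event $\cE$ holds: for all $v,w\notin Y$ and $a\in\{0,1\}$, at least $|Y|^2/30$ ordered pairs of distinct $y,y'\in Y$ satisfy
\[
A_{vy}=A_{wy'}=1-a,\qquad A_{yy'}=a.
\]
\end{lemma}

\begin{proof}
Let $\mu\ge c_0r/3$ be the sum of $\mu_d$ over the block. Let $Z_1$ count the nodes with degree in the block, and let $Z_2$ count the ordered pairs of distinct such nodes with equal degrees. Given the edges within a set of nodes, their degrees are independent shifted binomials. By \eqref{local}, up to four distinct nodes have prescribed degrees $a_i\in\cI$ with probability $(1+o(1))\prod_i(\mu_{a_i}/N)$. Therefore $\EE Z_1=\mu$, $\EE Z_2\le(1+o(1))\mu/20$, and both variances are $O(\mu)+o(\mu^2)$. Chebyshev's inequality gives $|Y|\ge Z_1-Z_2\ge0.9\mu$ with high probability.

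Fix $v$ and $a$, and let $Z$ count the nodes $y\ne v$ with degree in the block and $A_{vy}=a$. Put $j=\lceil\log^2N\rceil$. Conditioning on the edges among $v,y_1,\dots,y_j$ and using \eqref{local}, the $j$th factorial moment of $Z$ is at most $(0.51\mu)^j$. Hence
\[
\PP(Z\ge0.6\mu)\le\Big(\frac{0.51\mu}{0.6\mu-j}\Big)^j=N^{-\omega(1)}.
\]
With high probability, every $v\notin Y$ thus has at least $|Y|-0.6\mu\ge|Y|/3$ neighbors and at least $|Y|/3$ non-neighbors in $Y$.

Finally, fix $a$ and two node sets $Y_1,Y_2$ of size at least $N^{1/4}$. By Hoeffding's inequality, at least $0.3|Y_1||Y_2|$ pairs of distinct nodes in $Y_1\times Y_2$ have adjacency value $a$, except with probability $e^{-\Omega(|Y_1||Y_2|)}$. There are at most $N^{|Y_1|+|Y_2|}$ pairs of sets of the given sizes, so with high probability this holds for all such sets. Taking $Y_1=\{y\in Y:A_{vy}=1-a\}$ and $Y_2=\{y\in Y:A_{wy}=1-a\}$ gives $\cE$.
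\end{proof}

\section{Typical Graphs}

Group the six blocks in pairs to form $\cD_1,\cD_2,\cD_3$. Let $S_i$ be the set of solitary nodes with degree in $\cD_i$. Put
\[
\eta=\frac1{62},\qquad k_N=\Big\lceil\frac{64}{\eta^2c_0}\sqrt{N\log N}\Big\rceil,\qquad K_N=2k_N+1.
\]
Given $S\subset V$ and an integer $q\ge1$, write
\[
U=V\setminus S,\qquad U_q=\{v\in U:q\mid d_v\},\qquad F_q(x)=A[U_q]-x\,q^{-1}D[U_q].
\]
The entries of $F_q(x)$ lie in $\ZZ[x]$, so it can be evaluated in any field.

\begin{definition}
A graph is \emph{typical} if all its degrees lie in $\cI$, any two nodes have a common neighbor, and each $S\in\{S_1,S_2,S_3\}$ satisfies the following conditions.
\begin{enumerate}
\item[(T1)] The vectors $\cL^je_s$, for $s\in S$ and $0\le j\le k_N$, span $\RR^N$.
\item[(T2)] For every $q\ge1$, every prime $\ell$ and every $\lambda\in\overline{\FF}_\ell$, the only $z\in\overline{\FF}_\ell^{\,U_q}$ with $F_q(\lambda)z=0$ and $A[S,U_q]z=0$ is $z=0$.
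\end{enumerate}
\end{definition}

\begin{proposition}\label{typical}
Almost all graphs are typical.
\end{proposition}

The conditions on degrees and common neighbors follow from union bounds. For the rest of this section fix $S=S_i$, and write $S=S^\circ\cup Y$ according to the two blocks of $\cD_i$. Both $S$ and $D$ depend on the edges. We use the nodes of $Y$ to absorb this dependence.

\subsection{Conditioning on the Degrees}

An \emph{$\eta$-source} is a sequence of random bits in which each bit, given the earlier ones, takes each value with probability at least $\eta$ \citep{sv}.

Condition on the degree vector $\mathbf d$. This fixes $D,U,S^\circ,Y$, and the graph is uniform among those with these degrees. By Lemma \ref{solitary} and Markov's inequality, we may assume that all degrees lie in $\cI$, that $|S^\circ|,|Y|\ge c_0r/4$, and that $\PP(\cE^c\mid\mathbf d)=o(1)$. All probabilities in the rest of this section are conditional on such a $\mathbf d$. Order $V\setminus Y$ with $U$ first. For each node in turn, reveal one at a time its adjacencies to the earlier nodes.

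\begin{lemma}\label{source}
The revealed sequence can be coupled with an $\eta$-source so that the two agree with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the current history and $A_{vw}$ the next bit. Take a graph in $\mathcal H\cap\cE$ with $A_{vw}=a$, and a pair $y,y'$ provided by $\cE$. Flipping the four adjacencies $vw,vy,yy',y'w$ preserves all degrees and the history. Each such graph admits at least $|Y|^2/30$ flips, and each resulting graph arises from at most $|Y|^2$ flips. Thus
\[
\PP(\cE,\,A_{vw}=a\mid\mathcal H)\le30\,\PP(A_{vw}=1-a\mid\mathcal H),
\]
and so $\PP(A_{vw}=1-a\mid\mathcal H)\ge\PP(\cE\mid\mathcal H)/31$ for both values of $a$.

Use the true bits until $\PP(\cE\mid\mathcal H)$ first falls below $1/2$, and independent fair bits afterwards. The result is an $\eta$-source. By Doob's maximal inequality, the replacement occurs with probability at most $2\PP(\cE^c)=o(1)$.
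\end{proof}

We will deduce (T1) and (T2) from events that depend only on $A[V\setminus Y]$ and the fixed matrix $D$. We may therefore assume that the revealed bits form an $\eta$-source.

Suppose that the past determines a subspace $W$ over some field, and that $b$ is a vector of specified later bits. Then
\begin{equation}\label{odl}
\PP(b^\top z=0\text{ for all }z\in W\mid\text{past})\le(1-\eta)^{\dim W}.
\end{equation}
Indeed, as in \citet{odlyzko}, choose a basis of $W$ whose last nonzero coordinates are distinct. On the event in \eqref{odl}, the bit in each of these coordinates is forced by earlier bits.

\subsection{The Rank Condition at All Primes}

Let $q\le N$. Consider a matrix $F(x)$ formed by a principal submatrix $F_0(x)$ of $F_q(x)$ together with any number of additional $0/1$ rows. The leading coefficient of $\det F_0(x)$ is, up to sign, a product of integers between $1$ and $N$.

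A \emph{point} is a field together with an element at which $F$ is evaluated. The \emph{test points} of $F$ are $(\FF_\ell(x),x)$ for primes $\ell\le N$, and $(\mathbb C,\lambda)$ for the roots $\lambda$ of $\det F_0$. There are at most $2N$ of them. The \emph{finite points} are $(\overline{\FF}_\ell,\lambda)$ for all primes $\ell$ and all $\lambda\in\overline{\FF}_\ell$. Nullity means the dimension of the right kernel.

\begin{lemma}\label{few}
If $F$ has nullity at most $t$ at every test point, then its nullity exceeds $t$ at no more than $N^5$ finite points.
\end{lemma}

\begin{proof}
Let $F$ have $n$ columns. We may assume $n>t$. Let $\mathcal M\subset\ZZ[x]$ be its set of minors of order $n-t$. Their degrees are at most $N$, and their coefficients are at most $N!(N+1)^N\le2^{N^2}$ in absolute value. We must count their common zeros.

For each prime $\ell$, some member of $\mathcal M$ is nonzero modulo $\ell$. This is the hypothesis when $\ell\le N$, and it follows from $\det F_0\not\equiv0\pmod\ell$ when $\ell>N$. Each prime therefore contributes at most $N$ common zeros.

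The members of $\mathcal M$ have no common complex zero. Choose a nonzero $f\in\mathcal M$ and a rational linear combination $g$ of $\mathcal M$ that vanishes at no root of $f$. Then $uf+vg=1$ for some $u,v\in\QQ[x]$ of degree at most $N$. Hence $1$ is a rational combination of at most $2N+1$ linearly independent polynomials $x^i\tilde f$ with $i\le N$ and $\tilde f\in\mathcal M$. By Cramer's rule, the ideal of $\ZZ[x]$ generated by $\mathcal M$ contains a nonzero integer of absolute value at most $(2N+1)!\,2^{N^2(2N+1)}\le2^{N^4}$. Only its prime factors can contribute, and there are at most $N^4$ of them.
\end{proof}

Put $m=\lceil\log^2N\rceil$.

\begin{lemma}\label{nullity}
With high probability, for every $q\le N$, the nullity of $F_q$ is at most $m$ at all test points and at most $m+1$ at all finite points.
\end{lemma}

\begin{proof}
Let $F^{(j)}$ be the leading $j\times j$ submatrix of $F_q$. Bordering a symmetric matrix by a column $b$, its transpose and a diagonal entry increases the nullity by at most one. An increase requires $b$ to lie in the old column space, and hence to be orthogonal to the old kernel.

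Suppose that both bounds hold for $F^{(j)}$ and that one fails for $F^{(j+1)}$. At the offending point, $F^{(j)}$ attains the bound and the new column is orthogonal to its kernel. That point is either one of the at most $2N$ test points of $F^{(j)}$ or, by Lemma \ref{few}, one of at most $N^5$ finite points determined by $F^{(j)}$. By \eqref{odl}, the conditional probability of failure is at most $(2N+N^5)(1-\eta)^m$. Sum over $j,q\le N$.
\end{proof}

\begin{proof}[Proof of (T2) in Proposition \ref{typical}]
We may assume $q\le N$, since otherwise $U_q$ is empty. Reveal $A[U]$ and assume the conclusion of Lemma \ref{nullity}. Divide $S^\circ$ into an earlier and a later half.

Consider a point that is fixed before one half is revealed. Append the rows $A[s,U_q]$ of that half in $m+1$ consecutive groups of nearly equal size. By \eqref{odl}, a group fails to shrink a nonzero kernel with probability $e^{-\Omega(r/m)}$. The kernel at that point therefore becomes zero except with probability $N^{-\omega(1)}$.

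Apply this with the earlier half at the test points of $F_q$. By Lemma \ref{few} with $t=0$, the enlarged matrix then has a nonzero kernel at no more than $N^5$ finite points. Apply it with the later half at these points. A union bound over the points and over $q$ completes the proof.
\end{proof}

\subsection{The Spanning Condition}

The next lemma adapts the multiplicity argument of \citet{dkss}.

\begin{lemma}\label{pencil}
Let the entries of a real matrix $B(b)$ be linear functions of a vector $b$, and suppose that $B(b)$ has rank at least $n\ge1$ for some real $b$. If $b$ is an $\eta$-source, then $\PP\{\operatorname{rank}B(b)\ge\eta n/2\}\ge\eta/2$.
\end{lemma}

\begin{proof}
Let $\mult_bf$ denote the order of vanishing at $b$ of a nonzero real polynomial $f$. We claim that $\EE\mult_bf\le(1-\eta)\deg f$, by induction on the number of variables.

Write $b=(b',\beta)$ and $f(x',x)=\sum_{i\le t}f_i(x')x^i$ with $f_t\ne0$. Given $b'$, choose a partial derivative $\partial$ in $x'$ of order $\mult_{b'}f_t$ such that $\partial f_t(b')\ne0$. Then $g(x)=\partial f(b',x)$ has degree $t$, and
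\[
\mult_bf\le\mult_{b'}f_t+\mult_\beta g.
\]
Since $\mult_0g+\mult_1g\le t$, the last term has conditional mean at most $(1-\eta)t$. As $\deg f_t\le\deg f-t$, the claim follows.

Now take an $n\times n$ submatrix of $B$ whose determinant $f$ is not identically zero. Its nullity at $b$ is at most $\mult_bf$, because constant column operations make that many columns vanish at $b$. Its rank is therefore at most $n$ and has mean at least $\eta n$, which gives the result.
\end{proof}

\begin{proof}[Proof of (T1) in Proposition \ref{typical}]
Put $L=D[U]^{-1/2}A[U]D[U]^{-1/2}$ and $b_s=A[U,s]$. The span in (T1) contains $\RR^S$. By induction on $j$, it also contains the vectors
\begin{equation}\label{kry}
L^jD[U]^{-1/2}b_s,\qquad s\in S^\circ,\quad0\le j<k_N,
\end{equation}
extended by zero on $S$. It suffices to show that these span $\RR^U$. By Lemma \ref{nullity} with $q=1$, we may assume that every eigenvalue of $L$ has multiplicity at most $m$.

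Reveal the columns $b_s$ in turn. Let $W$ be the orthogonal complement in $\RR^U$ of the vectors \eqref{kry} obtained so far, and suppose that $w=\dim W>0$. An eigenbasis of $L$ contains $w$ vectors whose projections form a basis of $W$. Among them are $n=\min(k_N,\lceil w/m\rceil)$ vectors with distinct eigenvalues. Let $B(b)$ have as columns the projections onto $W$ of $L^jD[U]^{-1/2}b$ for $j<k_N$. If $D[U]^{-1/2}b$ is the sum of these $n$ eigenvectors, then $B(b)$ has rank $n$, by the Vandermonde determinant.

By Lemma \ref{pencil}, the next column reduces $w$ by at least $\eta n/2$ with conditional probability at least $\eta/2$. Call such a step a success, and also count every step with $w=0$ as a success. By comparison with a binomial variable, with high probability there are at least $\eta|S^\circ|/4\ge\eta c_0r/16$ successes.

While $w>0$, a success either subtracts at least $\eta k_N/2$ from $w$ or multiplies it by at most $1-\eta/(2m)$. The number of such successes is at most
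\[
\frac{2N}{\eta k_N}+\frac{2m}{\eta}\log N+1\le\frac{\eta c_0r}{32}+O(\log^3N)<\frac{\eta c_0r}{16}.
\]
Hence $w$ reaches zero with high probability.
\end{proof}

\section{Proof of Theorem \ref{upper}}

The following statement is deterministic. Primed symbols refer to $G'$.

\begin{proposition}\label{rigid}
Let $G$ and $G'$ be typical. If $M_k(a,b)=M'_k(a,b)$ for all distinct $a,b\in\cD$ and all $k\le K_N$, then $G\cong G'$.
\end{proposition}

\begin{proof}
\emph{Step 1: a rational change of basis.}
Let $W_i$ have the columns $\cL^k\one_a$ for $a\in\cD_i$ and $0\le k\le k_N$. By (T1), all $W_i$ and $W_i'$ have rank $N$. For $i\ne j$, the hypothesis and \eqref{split} give
\[
W_i^\top W_j=W_i'^{\top}W_j',\qquad W_i^\top\cL W_j=W_i'^{\top}\cL'W_j'.
\]
The first identity implies $\ker W_j=\ker W_j'$, so $W_j'=Q_jW_j$ for an invertible $Q_j$. It then implies $Q_i^\top Q_j=I$ for $i\ne j$. Since there are three indices, all $Q_j$ equal one orthogonal matrix $Q$. The second identity gives $Q^\top\cL'Q=\cL$. Moreover, $Q\one_a=\one_a'$ for $a\in\cD$.

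Put $R=D'^{-1/2}QD^{1/2}$. Then
\begin{equation}\label{R}
R^\top D'R=D,\qquad R^\top A'R=A,\qquad RP^k\one_a=P'^k\one_a'\quad(a\in\cD,\ k\ge0).
\end{equation}
The rational vectors $P^k\one_a=\sqrt a\,D^{-1/2}\cL^k\one_a$ span $\RR^N$, so $R$ is rational.

Since $Q$ preserves norms, the two graphs have equally many nodes of each degree in $\cD$. Relabel $G'$ so that $S:=S_1=S_1'$, with matching degrees. For $s\in S$ we then have $Re_s=e_s$, and the first identity in \eqref{R} gives $e_s^\top R=e_s^\top$. Thus $R=I_S\oplus R_U$.

\emph{Step 2: reduction modulo a prime.}
Suppose that a prime $\ell$ divides the denominator of an entry of $R_U$. Let $t\ge1$ be least such that both
\[
Z=\ell^tR_U\qquad\text{and}\qquad\widetilde Z=\ell^t(R_U^\top)^{-1}
\]
have denominators prime to $\ell$. They are not both zero modulo $\ell$. By \eqref{R}, we have the exact identity
\begin{equation}\label{val}
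d'_uZ_{uv}=\widetilde Z_{uv}d_v\qquad(u,v\in U)
\end{equation}
and the congruences
\[
A'[U]Z\equiv\widetilde ZA[U],\qquad A'[S,U]Z\equiv0,\qquad\widetilde ZA[U,S]\equiv0\pmod\ell.
\]

Let $q$ be a power of $\ell$, possibly $1$. By \eqref{val}, modulo $\ell$ the columns of $Z$ indexed by $U_q$ are supported on $U'_q$, and the rows of $\widetilde Z$ indexed by $U_q'$ are supported on $U_q$. Let $Z_q,\widetilde Z_q,E,E'$ be the reductions modulo $\ell$ of
\[
Z[U_q',U_q],\qquad\widetilde Z[U'_q,U_q],\qquad q^{-1}D[U_q],\qquad q^{-1}D'[U'_q].
\]
Restricting the congruences, and dividing \eqref{val} by $q$, we obtain over $\FF_\ell$
\begin{equation}\label{four}
A'[U_q']Z_q=\widetilde Z_qA[U_q],\quad E'Z_q=\widetilde Z_qE,\quad
A'[S,U_q']Z_q=0,\quad\widetilde Z_qA[U_q,S]=0.
\end{equation}

\emph{Step 3: descent through the powers of $\ell$.}
We show that $Z_q=\widetilde Z_q=0$ by downward induction on $q$. For $q>N$ the matrices are empty. Assume the statement for $\ell q$. By the support property at $\ell q$, the rows of $\widetilde Z_q$ indexed by $U'_{\ell q}$ vanish.

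By (T2) for $G$ at $\lambda=0$, the matrix $\big(A[U_q]\ \ A[U_q,S]\big)$ has full row rank over $\FF_\ell$. Hence $E=A[U_q]B+A[U_q,S]B_1$ for some matrices $B,B_1$, and \eqref{four} gives
\[
E'Z_q=A'[U_q']Z_qB.
\]
Suppose that $Z_q\ne0$. Take a basis over $\overline{\FF}_\ell$ in which $B$ is upper triangular, and let $x$ be its first vector with $z:=Z_qx\ne0$. Then $Z_qBx=\tau z$ for some $\tau$, so
\[
E'z=\tau A'[U_q']z,\qquad A'[S,U_q']z=0.
\]
If $\tau\ne0$, this contradicts (T2) for $G'$ at $q$ and $\lambda=1/\tau$. If $\tau=0$, then $E'z=0$, so $z$ is supported on $U'_{\ell q}$. In addition, $A'[U_q']z=\widetilde Z_qA[U_q]x$ vanishes on $U'_{\ell q}$. This contradicts (T2) for $G'$ at $\ell q$ and $\lambda=0$.

Thus $Z_q=0$. By \eqref{four} and the full row rank above, $\widetilde Z_q=0$ as well. At $q=1$ this contradicts the choice of $t$. Therefore $R$ is an integer matrix.

\emph{Step 4: conclusion.}
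We have $d_v=\sum_ud'_uR_{uv}^2$ and $\max\cI<2\min\cI$. Each column of $R$ therefore has exactly one nonzero entry, equal to $\pm1$. Being invertible, $R$ is a signed permutation matrix. Taking entrywise absolute values in $R^\top A'R=A$ gives an isomorphism.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
It suffices to prove (a) and (b) for $K=K_N$. For $d\in\cD$, let $\sigma_d$ be the automorphism of $\QQ(\sqrt p:p\le N\text{ prime})$ that negates $\sqrt{p_d}$ and fixes the other generators. For $a\in\cI$, it negates $\sqrt a$ exactly when $a=d$.

Let $G$ be typical and $x\in\QQ^N$. Write $x^{(b)}$ for $x$ with its entries outside degree class $b$ set to zero. In the sum
\[
\one^\top\cL^kx=\sum_{a,b\in\cI}\one_a^\top\cL^kx^{(b)},
\]
the term $(a,b)$ lies in $\sqrt{a/b}\,\QQ$. It is negated by $\sigma_d$ when exactly one of $a,b$ equals $d$, and is fixed otherwise. For distinct $a,b\in\cD$ we obtain
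\begin{equation}\label{gal}
(1-\sigma_a)(1-\sigma_b)\big(\one^\top\cL^kx\big)=4\big(\one_a^\top\cL^kx^{(b)}+\one_b^\top\cL^kx^{(a)}\big).
\end{equation}

(a) For $x=\one$, the right side of \eqref{gal} is $8\sqrt{a/b}\,M_k(a,b)$. By Proposition \ref{rigid}, $\Phi_K$ is injective on isomorphism classes of typical graphs.

It remains to handle atypical competitors. There are $(1+o(1))2^{\binom N2}/N!$ isomorphism classes in total \citep[Chapter 9]{hp}, and each contains at most $N!$ graphs. By Proposition \ref{typical}, at least $(1-o(1))2^{\binom N2}/N!$ classes are typical, so only $o(2^{\binom N2}/N!)$ are not. Each atypical class shares its embedding with at most one typical class. Hence only $o(2^{\binom N2})$ graphs fail to be identified.

(b) Let $G$ be typical, and let $x\in\QQ^N$ satisfy $\one^\top\cL^kx=0$ for all $k\le K$. For distinct $s,t\in S_1\cup S_2\cup S_3$, equation \eqref{gal} gives $(x_s+x_t)\,e_s^\top\cL^2e_t=0$. The second factor is positive because $s$ and $t$ have a common neighbor. There are at least three such nodes, so $x$ vanishes on all of them. For $s\in S_1$ it follows that
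\[
0=(1-\sigma_{d_s})\big(\one^\top\cL^kx\big)=2e_s^\top\cL^kx.
\]
By (T1), $x=0$. Apply this to each column of a difference of feature matrices.

Finally, there are countably many pairs of inputs with rational features. For each pair with different values of $\Phi_K$, the fusion weights giving equal values of $\widetilde H$ form a proper subspace. The union of these subspaces has measure zero.
\end{proof}

\section{Proofs of the Lower Bounds}

\begin{lemma}\label{count}
Let $n,K\ge1$ and $\Delta\ge2$. Let $B,D$ range over $N\times N$ integer matrices with $1\le|\det D|\le\Delta$, and let $X,X'$ range over $N\times n$ integer matrices. Modulo integer matrices, the sequence
\[
M_k=X'^\top(D^{-1}B)^kX,\qquad1\le k\le K,
\]
takes at most $\Delta^{6nK}$ values.
\end{lemma}

\begin{proof}
Work in the group of sequences with terms in $(\QQ/\ZZ)^n$, and let $\tau$ be the left shift. Define homomorphisms on $\ZZ^n$ by $g_0=0$ and
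\[
g_k(z)=(M_kz,M_{k-1}z,\dots,M_1z,0,0,\dots).
\]
Then $\tau g_k=g_{k-1}$. Let $\Gamma_k$ be the group generated by the images of $g_0,\dots,g_k$, so that $\tau\Gamma_k=\Gamma_{k-1}\subset\Gamma_k$.

We first show that $|\Gamma_K|\le\Delta^K$. Consider the tuples $(x_1,\dots,x_K)$ of vectors in $(\QQ/\ZZ)^N$ with $Dx_i=Bx_{i+1}$, where $x_{K+1}=0$. They form a group of order $|\det D|^K$. For $k\le K$ and $z\in\ZZ^n$, this group contains
\[
\big((D^{-1}B)^kXz,\dots,D^{-1}BXz,0,\dots,0\big),
\]
because $BXz$ is integral. Its image under $X'^\top$, padded with zeros, therefore contains $\Gamma_K$.

Put $i_0=1$ and $i_k=|\Gamma_k|/|\Gamma_{k-1}|$. This is both the index of $\Gamma_{k-1}$ in $\Gamma_k$ and the order of the kernel of $\tau$ on $\Gamma_k$. Fix $i_1,\dots,i_K$ and $g_0,\dots,g_{k-1}$. We count the possibilities for $g_k$ in three stages.
\begin{enumerate}
\item The lattice $\Lambda=g_k^{-1}(\Gamma_{k-1})$ has index $i_k$ in $\ZZ^n$. There are at most $i_k^n$ such lattices. Indeed, each is reached by a chain of sublattices with prescribed prime indices, and a step of index $p$ has at most $p^n$ choices.
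\item For each of the $n$ vectors $z$ in a fixed basis of $\Lambda$, the element $g_k(z)$ lies in $\Gamma_{k-1}$ and has the known shift $g_{k-1}(z)$. This leaves at most $i_{k-1}^n$ choices for the restriction of $g_k$ to $\Lambda$.
\item Two extensions of that restriction differ only in the first term of the sequence, and there by a homomorphism $\ZZ^n/\Lambda\to(\QQ/\ZZ)^n$. There are $i_k^n$ such homomorphisms.
\end{enumerate}
Given $i_1,\dots,i_K$, there are thus at most $\prod_ki_k^{3n}\le\Delta^{3nK}$ sequences. The number of tuples of positive integers with $\prod_ki_k\le\Delta^K$ is at most
\[
\sum_{i_1,\dots,i_K\ge1}\Big(\frac{\Delta^K}{i_1\cdots i_K}\Big)^2=\Delta^{2K}(\pi^2/6)^K\le\Delta^{3K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Restrict to graphs with all degrees in $\cI$. Apply Lemma \ref{count} with $B=A$, $\Delta=N^N$, $n=h$ and $X=X'=(\one_a)_{a\in\cI}$. Since $0\le M_k(a,b)\le N$, the integer parts have at most $(N+1)^{(K+1)h^2}$ possibilities. The number $\nu$ of values of $\Psi_K$ on these graphs therefore satisfies
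\begin{equation}\label{nu}
\log\nu\le6hKN\log N+(K+1)h^2\log(N+1)=O\big(K(N\log N)^{3/2}\big).
\end{equation}
The fibers with fewer than $2^{\binom N2}/(N\nu)$ members contain at most a $1/N$ fraction of all graphs. Every other fiber contains at least $2^{\binom N2}/(N\nu\,N!)$ isomorphism classes.
\end{proof}

\begin{proof}[Proof of Corollary \ref{class}]
The first claim follows from Theorem \ref{upper}(a). For the second, give the isomorphism classes independent uniform signs. Each class has probability at most $w_*=N!\,2^{-\binom N2}$. On a fiber of $\Psi_K$ of probability $w$, the probability-weighted sum of the signs has expected absolute value at most $\sqrt{w_*w}$. By the Cauchy--Schwarz inequality, the expected largest advantage of a classifier over $1/2$ is at most $\sqrt{w_*\nu}+o(1)$. This tends to zero by \eqref{nu}, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{other}]
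Restrict to graphs with positive degrees. The entries of $\one^\top A^kX$ are integers of absolute value at most $N^{k+2}$, so the embedding takes $\exp\{O(TK^2\log N)\}=2^{o(N^2)}$ values.

The entries of $\one^\top P^kX$ and of $\one^\top(AD^{-1})^kX=(X^\top P^k\one)^\top$ have absolute value at most $N^2$. Apply Lemma \ref{count} with $n=T$, padding $\one$ with zero columns. Together with the integer parts, this gives $\exp\{O(TKN\log N)\}=2^{o(N^2)}$ values. In every case, each value identifies at most $N!$ graphs.
\end{proof}

\section{Proof of Theorem \ref{prec}}

We use the Tur\'an--Nazarov inequality \citep{nazarov}. There is an absolute constant $C_0$ such that, for $f(\theta)=\sum_{i=1}^nc_ie^{\lambda_i\theta}$, an interval $J$, and a measurable set $E\subset J$ of positive measure,
\[
\sup_J|f|\le e^{|J|\max_i|\operatorname{Re}\lambda_i|}\,\big(C_0|J|/|E|\big)^{n-1}\sup_E|f|.
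\]

Let $G$ and $G'$ be typical and non-isomorphic. By Proposition \ref{rigid}, $M_k(a_0,b_0)\ne M_k'(a_0,b_0)$ for some $k\le K_N$ and distinct $a_0,b_0\in\cD$. Consider
\[
f(\theta)=\one^\top\cL_\theta^k\one-\one^\top(\cL'_\theta)^k\one=\sum_{a,b\in\cI}(a/b)^\theta\big(M_k(a,b)-M'_k(a,b)\big).
\]
There are $n\le h^2$ distinct ratios $a/b$, all in $(1/2,2)$. Because of the primes $p_{a_0}$ and $p_{b_0}$, the ratio $a_0/b_0$ arises from only one pair, so its coefficient is nonzero. By the Vandermonde determinant, $f(j)\ne0$ for some integer $0\le j<n$. This value is rational, with denominator dividing $(\prod_{a\in\cI}a)^{K_N+n}$. Hence
\[
\sup_{[0,n]}|f|\ge N^{-h(K_N+n)}\ge2^{-N^2}.
\]

Apply the Tur\'an--Nazarov inequality with $J=[0,n]$, and recall that $n\le9N\log N$. For $\varepsilon=2^{-CN^3\log N}$ with $C$ sufficiently large, the set $\{\theta\in[0,1]:|f(\theta)|<2N\varepsilon\}$ has measure at most $2^{-2N^2}$. Remove these sets for all of the at most $2^{N^2}$ pairs $(G,G')$, and call the remainder $\Theta_N$.

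For $\theta\in\Theta_N$, the embeddings of distinct typical classes are at distance at least $2\varepsilon$. Each atypical class is therefore at distance less than $\varepsilon$ from at most one typical class. The count in the proof of Theorem \ref{upper}(a) shows that these exceptions and the atypical graphs together number $o(2^{\binom N2})$, uniformly in $\theta$. \qed

\end{document}
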